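# Sharp Limits of Concave Regularizers for Tensor Completion at High Sampling Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concave regularizers shrink large singular values less than the tensor nuclear norm (TNN) does, and Wang, So and Zoubir gave a framework that generates them. We determine the smallest completion error that such regularizers can reach at high sampling rates. In our model the singular vectors are uniformly random, and the singular values of the Fourier slices stay in a compact subset of $(0,\infty)$ and have bounded limiting densities. The slices grow first, and the missing fraction then tends to zero. We prove a lower bound on the error of every Karush–Kuhn–Tucker point. It holds simultaneously for all continuously differentiable, nondecreasing, concave regularizers whose slope is not negligible on the spectrum, so the regularizer may be tuned on the true tensor. Under a smoothness and a curvature condition, a local minimizer attains the bound. We then consider a tensor of tubal rank at most $\beta n_1$ in white Gaussian noise, with $n_1\times n_2$ slices, $n_1/n_2\to\gamma<1$ and $\beta\le1/3$. Global minimization of these regularizers cannot reduce the mean square error of the TNN by a factor larger than $1/(1-\beta)$. Local minimizers for the three regularizers of Wang, So and Zoubir approach this factor when the signal is strong.

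## I. Introduction

Tensor completion is the task of estimating a multiway array from some of its entries. For color images and videos, a standard approach rests on the tensor singular value decomposition (t-SVD) [1]. One minimizes the tensor nuclear norm (TNN), which sums the singular values of the Fourier slices, subject to agreement with the observations [2].

The TNN penalizes large and small singular values at the same rate. To reduce the resulting bias, Wang, So and Zoubir [3] generate concave regularizers with closed-form thresholding functions from robust losses. Their examples, HOP, HOW and HOC, come from the $\ell_p$, Welsch and Cauchy losses, and they outperform the TNN in most of the reported experiments. The framework contains infinitely many other regularizers, which raises the question of how much the best one can gain.

Existing theory answers different questions. The order of the sample complexity of exact matrix completion is now known [4], [5], and concave penalties have error bounds up to unspecified constants [6]. Optimal shrinkers are known for fully observed matrices [7] and have been tested with dense random measurements [8]. The closest exact result is the Bayes risk of matrix sensing at proportional rank [9]. It requires a central limit property that entry sampling lacks, and it does not restrict the estimator to a class of regularizers. We know of no earlier sharp bound for the class of concave regularizers in matrix or tensor completion.

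We obtain such a bound for the random model of Definition 1, as the missing fraction tends to zero. The contributions are the following.

1. We bound the error of every Karush–Kuhn–Tucker (KKT) point from below, uniformly over concave regularizers with a continuous, non-negligible slope.
2. We show that a local minimizer attains this bound if the slope is smooth and a curvature condition holds. For the TNN, this gives the exact limiting error of the unique minimizer.
3. We characterize the best error in the class and approach it within the framework of [3]. When all slices share a limiting spectrum, the best error has an explicit formula.
4. For rectangular slices, tubal rank at most $\beta n_1$ with $\beta\le1/3$, and white Gaussian noise, the largest possible gain over the TNN is exactly $1/(1-\beta)$.

Section II fixes the model and reviews the tools. Section III treats the error of a given regularizer, Section IV optimizes it, and Section V compares the optimum with the TNN. Section VI concludes, and the appendices contain the proofs.

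## II. Preliminaries

### A. Notations

Tensors are real and of size $n_1\times n_2\times n_3$, with $n_1\le n_2$. Let $\bar{\mathcal A}^{(k)}$ be the $k$th frontal slice of the discrete Fourier transform of $\mathcal A$ along its tubes. By a *slice* we mean $A_k=\bar{\mathcal A}^{(k)}/\sqrt{n_2n_3}$.

For matrices, $\langle A,B\rangle=n_1^{-1}\operatorname{Re}\operatorname{tr}A^*B$ and $\|A\|_2=\langle A,A\rangle^{1/2}$, while $\|A\|$ is the spectral norm. For tensors,
$$\langle\mathcal A,\mathcal B\rangle=\frac1{n_3}\sum_k\langle A_k,B_k\rangle,\qquad \|\mathcal A\|=\max_k\|A_k\|.$$
Thus $\|\mathcal A\|_2$ is the root mean square of the entries. The tensor $f(\mathcal A)$ results from applying $f$ to the nonzero singular values of every slice.

The observed set is $\Omega$. The operator $\Pi$ sets the observed entries to zero, and $\mathbb D$ is its range. Constants $C$ may depend on the model and on fixed parameters, but not on $n_1$ or on the missing fraction $q$.

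### B. Preliminary Definitions

**Definition 1 (Model).** Let $n_3$ be fixed, and let $n_1\to\infty$ with $n_1/n_2\to\gamma\in(0,1]$. The tensor is $\mathcal X=\mathcal U*\mathcal S*\mathcal V^T$, where $\mathcal U,\mathcal V$ are independent, uniformly random orthogonal tensors. Equivalently, $X_k=U_k\Sigma_kV_k^*$, with Haar orthogonal factors for real slices and Haar unitary factors otherwise, independent up to conjugate symmetry.

The singular values are deterministic and lie in $[a,b]$, with $a>0$. Their empirical law in slice $k$ converges to a law $\nu_k$ with a bounded density. Each entry is missing independently with probability $q$.

Put $\nu=n_3^{-1}\sum_k\nu_k$, and write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. The mean square error per missing entry of a completion $\mathcal M$ is
$$\operatorname{MSE}(\mathcal M)=\|\mathcal M-\mathcal X\|_2^2/q .$$
A statement holds *for small $q$ w.h.p.* if there is $q_0>0$ such that, for each fixed $q\in(0,q_0]$, its probability tends to one as $n_1\to\infty$.

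**Definition 2 (Regularizers and solutions).** Let $\mathbb G$ be the set of continuous nonincreasing functions $g:[0,\infty)\to[0,1]$. The regularizer with *slope* $g$ is $\varphi(x)=\int_0^xg$, and the completion problem is
$$\min_{\mathcal M}\ F_g(\mathcal M)=\frac1{n_1n_3}\sum_{k,i}\varphi(\sigma_i(M_k))\quad\text{s.t.}\quad\mathcal M_\Omega=\mathcal X_\Omega. \tag{1}$$
A *subgradient* at $\mathcal M$ is a tensor $\mathcal P$ with slices $g(M_k)+N_k$, where $\|N_k\|\le g(0)$, $M_k^*N_k=0$ and $N_kM_k^*=0$. A feasible $\mathcal M$ is a *KKT point* if some subgradient satisfies $\Pi\mathcal P=0$. It is a *solution* if it minimizes $F_g$ among the feasible tensors within spectral distance $\sqrt q$ of it.

The TNN corresponds to $g=1$. Every global minimizer is a solution. Since $F_g$ is $g(0)F_1$ plus a continuously differentiable function, every solution is a KKT point.

**Definition 3 (Curvature and variance).** For $g$ of bounded variation on $[a,b]$, set
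$$\kappa_k(g)=(1-\gamma)\int\frac{g(x)}x\,d\nu_k(x)+\gamma\iint\frac{xg(x)-yg(y)}{x^2-y^2}\,d\nu_k(x)\,d\nu_k(y), \tag{2}$$
$$\kappa(g)=\frac1{n_3}\sum_k\kappa_k(g),\qquad V(g)=\frac{\|g\|_\nu^2}{\kappa(g)^2}. \tag{3}$$
We put $V(g)=\infty$ if $\kappa(g)=0$.

The double integral converges absolutely because the density is bounded. By the $L^2$ convergence of truncated Hilbert transforms, $\kappa_k(g)=\int g\,\xi_k\,d\nu_k$, where
$$\xi_k(x)=\frac{1-\gamma}x+\gamma\,\mathrm{p.v.}\!\int\frac{2x}{x^2-y^2}\,d\nu_k(y)$$
belongs to $L^2(\nu_k)$. In particular, $\kappa_k$ is bounded on $\mathbb G$.

### C. Related Works

*1) Half-quadratic regularizers.* The construction in [3] starts from a continuously differentiable loss $\phi$ that equals $x^2/2$ on $[0,\lambda]$ and is concave beyond $\lambda$. Its thresholding function is $x-\phi'(x)$, and the slope of its regularizer satisfies
$$\lambda\, g\big(x-\phi'(x)\big)=\phi'(x),\qquad x\ge\lambda. \tag{4}$$
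Hence $g\in\mathbb G$ whenever the loss is nondecreasing. We measure $\lambda$ on the scale of the normalized slices.

For HOP with $p<1$, and for HOW and HOC with the shape parameters recommended in [3], the slope has the form $g_1(x/\lambda)$. Here $g_1$ is $1$-Lipschitz and smooth on $(0,\infty)$, with $g_1(0)=1$ and $g_1(\infty)=0$.

*2) Asymptotic efficiency.* Formula (3) is a spectral counterpart of Huber's variance for M-estimators [10]. The idea of optimizing such a variance by a monotone projection of the score is due to Feng, Kao, Xu and Samworth [11], who used it in linear regression. For $\gamma=1$, our score $\xi_k$ is Voiculescu's conjugate variable [12] for the symmetrized law. Expression (2) is the limit of the normalized divergence computed in [13].

*3) Probabilistic tools.* We use the following known results.

**Lemma 1.**

(a) [14, Theorem 5.17] Consider independent Haar orthogonal or unitary matrices of size at least $n$, conditioned on the determinants of the orthogonal ones. A function of them that is $L$-Lipschitz in the Frobenius norm is sub-Gaussian about its mean, with variance proxy $CL^2/n$.

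(b) [15] Let an $n_1\times n_2$ matrix $A$ have independent centered entries, either bounded by $s$ or Gaussian with standard deviation at most $s$. If the variances in each row and column sum to at most $v^2$, then $\mathbb E\|A\|\le C(v+s\sqrt{\log n_2})$.

(c) [16] For each $\varepsilon>0$ there is $q_0>0$ with the following property. Let $A$ be $N\times N$, with $\|A\|\le1$ and entries bounded by $(\log N)^{-2}$. Retain each index independently with probability $q\le q_0$. The resulting principal submatrix has norm at most $\varepsilon$ with probability tending to one as $N\to\infty$.

(d) Talagrand's comparison theorem [17, Section 8.6]. If a centered random vector $Y$ is sub-Gaussian with variance proxy $L^2$ in every unit direction, then $\mathbb E\|Y\|\le CL\,\mathbb E\|Z\|$ for every norm, where $Z$ is standard Gaussian.

(e) [18, Theorem 3.17] A convex $L$-Lipschitz function of independent $[0,1]$-valued variables has variance at most $L^2$.

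## III. Completion Error of a Regularizer

### A. Lower Bound

**Theorem 1.** In the model of Definition 1, fix $R,\delta,\varepsilon>0$. For small $q$ w.h.p., the following statements hold simultaneously for all $g\in\mathbb G$ with $\|g\|_\nu\ge\delta$ and all KKT points $\mathcal M$ of (1) with $\operatorname{MSE}(\mathcal M)\le R$.

(i) $\operatorname{MSE}(\mathcal M)\ge(1-\varepsilon)V(g)$.

(ii) If $\mathcal M$ is a solution, then $\kappa_k(g)\ge-\varepsilon$ for every $k$.

*Proof:* Appendix B.

No modulus of continuity is imposed on $g$, and $g$ may depend on the dimensions, the mask and $\mathcal X$. Some condition like $\|g\|_\nu\ge\delta$ is necessary: if $g$ vanishes on $[a/2,\infty)$, then $F_g$ is constant near $\mathcal X$, and $\mathcal X$ itself is a solution.

### B. Attainment

**Theorem 2.** In the model of Definition 1, let $g$ be a fixed slope, not necessarily monotone, that is continuously differentiable near $[a,b]$. Assume that $\kappa_k(g)>0$ for every $k$. There are $r,C>0$ such that, for each $\varepsilon>0$, the following holds for small $q$ w.h.p.

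The objective $F_g$ is strongly convex on the feasible tensors within spectral distance $r$ of $\mathcal X$. Its minimizer $\mathcal M$ on this set satisfies
$$\|\mathcal M-\mathcal X\|\le C\sqrt q,\qquad|\operatorname{MSE}(\mathcal M)-V(g)|\le\varepsilon .$$
In particular, $\mathcal M$ is a solution of (1). For the TNN, it is the unique global minimizer.

*Proof:* Appendix C.

This solution can be computed from the observations. By Lemma 2 in Appendix A, the zero-filled tensor is within spectral distance $C\sqrt q$ of $\mathcal X$. Minimizing $F_g$ over the feasible tensors within distance $r/2$ of it is therefore a convex problem with minimizer $\mathcal M$.

## IV. The Best Concave Regularizer

Define
$$V^\star=\inf\{V(g):\ g\in\mathbb G,\ \kappa_k(g)>0\text{ for all }k\}.$$
This number is positive because $\xi_k\in L^2(\nu_k)$.

**Theorem 3.** In the model of Definition 1, fix $\delta,\varepsilon>0$.

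(i) For small $q$ w.h.p., every solution of (1), for every $g\in\mathbb G$ with $\|g\|_\nu\ge\delta$, has $\operatorname{MSE}\ge V^\star-\varepsilon$.

(ii) The framework of [3] contains a regularizer with a closed-form thresholding function for which, for small $q$ w.h.p., the solution in Theorem 2 has $\operatorname{MSE}\le V^\star+\varepsilon$.

*Proof:* Appendix D.

To evaluate $V^\star$, let $x_k$ be the increasing quantile function of $\nu_k$. Put
$$K_k(u)=\int_0^u\xi_k(x_k(v))\,dv,\qquad e_k=\int_0^1\overline K_k'(u)^2\,du,$$
where $\overline K_k$ is the least concave majorant of $K_k$ on $[0,1]$.

**Proposition 1.** We have $1/V^\star\le n_3^{-1}\sum_ke_k$. If all $\nu_k$ coincide, equality holds, and $V^\star=V(1)$ if and only if $K_1(u)\le uK_1(1)$ for all $u$.

*Proof:* Appendix D.

## V. Gain over the Tensor Nuclear Norm

### A. Low Tubal Rank in White Noise

**Theorem 4.** Let $\gamma<1$, $0<\beta<1$ and $\sigma>0$. Let $\mathcal X=\mathcal L+\sigma\mathcal Z$, where $\mathcal Z$ has independent standard Gaussian entries and is independent of $\mathcal L$. Suppose that $\mathcal L$ has uniformly random singular vectors and tubal rank at most $\beta n_1$, and that its slice singular values are deterministic and bounded, with convergent empirical laws. Then, almost surely, $\mathcal X$ follows Definition 1 for large $n_1$, conditionally on its singular values. Moreover:

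(i) If $\beta\le1/3$, or if all slices of $\mathcal L$ have the same limiting law, then
$$V^\star\ge(1-\beta)\,V(1).$$

(ii) Suppose that each slice of $\mathcal L$ has $\lfloor\beta n_1\rfloor$ singular values equal to $T$. Let $g$ be the slope of HOP with $p<1$, HOW or HOC, with $\lambda=\sqrt T$. Then all $\kappa_k(g)$ are positive for large $T$, and
$$\lim_{T\to\infty}V(g)/V(1)=1-\beta .$$

*Proof:* Appendix E.

For example, at $\beta=0.1$ the limiting gain is at most $0.46$ dB, whatever the signal spectrum. On the tensors of part (ii), the three regularizers of [3] are asymptotically optimal in the whole class. The gain of about $3$ dB reported in [3] for natural images at $80\%$ sampling does not contradict this, since those data lie outside the model and the limit considered here.

### B. Well-Conditioned Slices

**Proposition 2.** Let $\gamma=1$, and let all $\nu_k$ coincide. If $b/a\le2+\sqrt5$, then $V^\star=V(1)$. For every larger ratio, some law with a bounded density on $[a,b]$ has $V^\star<V(1)$.

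*Proof:* Appendix F.

The restriction to concave regularizers can also cost an unbounded factor. Let $\gamma=1$, and let every $\nu_k$ be uniform on $[1,1+s]$, with $s\le1$. Then $\kappa(1)\le1/2$, so $V^\star=V(1)\ge4$. The increasing slope $g(x)=x-1$ has $\kappa(g)=1-\kappa(1)\ge1/2$ and $\|g\|_\nu^2=s^2/3$. By Theorem 2, it attains a limiting error of at most $4s^2/3$.

## VI. Conclusion

In the model of Definition 1, and as the missing fraction tends to zero, $V^\star$ is the smallest error reached by solutions of (1) with a non-negligible slope. The half-quadratic framework comes arbitrarily close to it. Under the assumptions of Theorem 4(i), the gain over the TNN is at most $1/(1-\beta)$, and this constant is sharp.

The results concern problem (1), and they do not describe the iterates of the algorithm in [3], whose threshold tends to zero. For nonconvex regularizers, we have not shown that the solution in Theorem 2 is a global minimizer. The optimum at moderate sampling rates remains open.

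## Appendix A: Auxiliary Estimates

### 1) Dilations and divided differences

Write $\hat A=\begin{pmatrix}0&A\\A^*&0\end{pmatrix}$. For odd $f$, the dilation of $f(A)$ is $f(\hat A)$. Let $\alpha_k$ be the symmetrization of $\nu_k$ about zero, and put
$$\alpha_k'=\gamma\alpha_k+(1-\gamma)\delta_0,\qquad\omega_k=\tfrac12(\alpha_k\otimes\alpha_k'+\alpha_k'\otimes\alpha_k).$$
With $f^{[1]}(x,y)=(f(x)-f(y))/(x-y)$, formula (2) reads $\kappa_k(f)=\int f^{[1]}d\omega_k$ for odd $f$.

We use the finite-dimensional double operator integral [19]. Let $\hat A$ and $\hat A'$ have orthonormal eigenpairs $(x_i,u_i)$ and $(y_j,v_j)$. Put $D=A'-A$, $D_{ij}=u_i^*\hat Dv_j$ and $B_{ij}=u_i^*\hat Bv_j$. Then
$$D_{ij}=(y_j-x_i)\,u_i^*v_j. \tag{5}$$
Consequently, for odd $f$,
$$\langle B,f(A')-f(A)\rangle=J[f^{[1]}],\qquad J[\Psi]:=\frac1{2n_1}\operatorname{Re}\sum_{i,j}\Psi(x_i,y_j)\bar B_{ij}D_{ij}. \tag{6}$$
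We also have
$$|J[\Psi]|\le\sup|\Psi|\,\|B\|_2\|D\|_2,\qquad J[f_1\otimes f_2]=\tfrac12\langle\hat B,f_1(\hat A)\hat Df_2(\hat A')\rangle. \tag{7}$$
By (5), a Lipschitz function acts on dilations with the same Lipschitz constant in $\|\cdot\|_2$.

### 2) Test tensors

We use two kinds of *test tensors*, both in $\mathbb D$.

- The first kind is $\mathcal B=\Pi\mathcal W$, where $\mathcal W=w(\mathcal X)$ for a fixed continuous $w$.
- For the second kind, $\mathcal W$ keeps one slice of $\mathcal X$ and its conjugate, and its other slices are zero. The tensor $\mathcal B$ equals $q^{(1-n_3)/2}\mathcal W$ on the entirely missing tubes and vanishes elsewhere. Its nonzero slices are among those of $\mathcal W$.

Let $\Gamma_g$ multiply slice $k$ by $\kappa_k(g)$. For a given $k$, let $Q_I$ project onto the eigenvectors of $\hat X_k$ with nonzero eigenvalue in the interval $I$.

**Lemma 2.** Fix a test tensor $\mathcal B$, continuous functions $f_1,f_2$, and $\varepsilon>0$. For small $q$ w.h.p., the following hold for all $k$, all intervals $I,I'$ of length at least $q$, and all $\mathcal D,\mathcal N\in\mathbb D$.

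(i) $\|Q_I\|_2^2\le C|I|$ and $\|Q_I\hat D_k\|_2^2\le C|I|\,\|\mathcal D\|_2^2$.

(ii) $\|\mathcal B\|\le C\sqrt q$, $\ \|Q_I\hat B_kQ_{I'}\|_2^2\le Cq|I||I'|$, and $\|\mathcal B\|_2^2=q\|\mathcal W\|_2^2+o(1)$.

(iii) For the first kind, uniformly in $g\in\mathbb G$, and also for any fixed continuously differentiable $g$,
$$\langle\mathcal B,g(\mathcal X)\rangle=q\int wg\,d\nu+o(1),\qquad\|\Pi\Gamma_g\mathcal B-\kappa(g)\mathcal B\|_2\le Cq .$$

(iv) We have
$$\Big|\tfrac12\langle\hat N_k,f_1(\hat X_k)\hat D_kf_2(\hat X_k)\rangle-\langle N_k,D_k\rangle\int f_1\otimes f_2\,d\omega_k\Big|\le\varepsilon\|\mathcal N\|_2\|\mathcal D\|_2 .$$

*Proof.* For fixed continuous $f$, the mean of $f(\hat X_k)$ consists of two scalar diagonal blocks, whose values tend to $\int f\,d\alpha_k$ and $\int f\,d\alpha_k'$. Each entry depends on at most two rows of the Haar factors, so conditioning on determinants does not change its law. By Lemma 1(a), w.h.p.,
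$$\text{all entries of }f(\hat X_k)-\mathbb Ef(\hat X_k)\text{ are }O(n_1^{-1/3}). \tag{8}$$
Also, w.h.p., each row and column of tubes contains at most $Cqn_1$ tubes with a missing entry. By monotonicity in the intervals, it suffices to treat finitely many intervals, with endpoints in $q\mathbb Z$.

(i) We have $Q_I\preceq\operatorname{diag}(Q^L,Q^R)$, where $Q^L,Q^R$ project onto the corresponding left and right singular vectors. They are uniformly random projections of rank at most $C|I|n_1$, since $\nu_k$ has a bounded density.

By Lemma 1(a) and a net argument, a fixed $m\times m'$ block of an $n\times n$ Haar matrix has norm at most $C\sqrt{(m+m')/n}$, except with probability $2e^{-(m+m')}$. Apply this to the at most $Cqn_1$ positions on which a given column or row of $D_k$ can be nonzero. A union bound over the columns and rows gives
$$\|Q^LD_k\|_2^2+\|Q^RD_k^*\|_2^2\le C(|I|+q)\|D_k\|_2^2 .$$
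The same block estimate bounds all diagonal entries of $Q_I$ by $C|I|$.

(ii) Given $\mathcal X$, the tubes of $\mathcal B$ are independent. For both kinds, $\mathbb E\mathcal B=q'\mathcal W$ with $0\le q'\le q$, and
$$\mathbb E\sum_k|(B_k)_{ij}|^2=q\sum_k|(W_k)_{ij}|^2 .$$
The entries of $W_k$ are $O(n_1^{-1/3})$ by (8), and its rows and columns have bounded norms. Lemma 1(b) therefore gives $\mathbb E\|\mathcal B\|\le C\sqrt q+o(1)$. Separating the mean and summing the variances gives
$$\mathbb E\|Q_I\hat B_kQ_{I'}\|_2^2\le Cq^2|I|+Cq|I||I'|\le Cq|I||I'| .$$
Both norms are convex, $o(1)$-Lipschitz functions of the independent entry or tube indicators, so they concentrate by Lemma 1(e). The last claim follows from Chebyshev's inequality.

(iii) For fixed $g$, the first claim follows from Chebyshev's inequality. By Helly's theorem, $\mathbb G$ is totally bounded in $L^2(\nu)$. Also, the empirical spectral integrals converge uniformly over functions of uniformly bounded variation. A finite net therefore gives uniformity in $g$.

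On each tube, $\Gamma_g$ is a circulant matrix with diagonal $\kappa(g)$. Hence $\Pi\Gamma_g\mathcal B-\kappa(g)\mathcal B$ vanishes on tubes with at most one missing entry. By Chebyshev's inequality, the other tubes contribute at most $Cq^2$ to $\|\mathcal B\|_2^2$.

(iv) Consider the first bilinear form on all tensors, and subtract its version with $f_1(\hat X_k),f_2(\hat X_k)$ replaced by their means. In the standard basis, the difference is represented by a matrix of bounded norm that is independent of the mask. Each entry is a sum of four differences of products of entries, so it is $O(n_1^{-1/3})$ by (8). Lemma 1(c) bounds the restriction of this matrix to $\mathbb D$. The subtracted form equals $\big(\int f_1\otimes f_2\,d\omega_k+o(1)\big)\langle N_k,D_k\rangle$. ∎

## Appendix B: Proof of Theorem 1

The main step is a linearization that is uniform over all slopes.

**Lemma 3.** Fix a test tensor $\mathcal B$ and $R,\varepsilon>0$. For small $q$ w.h.p.,
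$$|\langle\mathcal B,\ \mathcal P-g(\mathcal X)-\Gamma_g\mathcal D\rangle|\le\varepsilon q$$
for all $g\in\mathbb G$, all $\mathcal D\in\mathbb D$ with $\|\mathcal D\|_2^2\le Rq$, and all subgradients $\mathcal P$ of $F_g$ at $\mathcal X+\mathcal D$.

*Proof.* We work in one slice, drop the index on matrices, and put $M=X+D$. No constant below depends on $g$.

*Step 1: Cutoff.* By Mirsky's inequality,
$$n_1^{-1}\sum_i(\sigma_i(M)-\sigma_i(X))^2\le Cq .$$
Hence at most $Cqn_1$ singular values of $M$ lie outside $[a/2,2b]$. Also, the empirical distribution function of these $n_1$ singular values is uniformly within $Cq^{1/3}$ of that of $\nu_k$.

Multiply $g$ by a fixed smooth cutoff with values in $[0,1]$ that equals one on $[a/2,2b]$ and vanishes outside $[a/3,3b]$. Let $f$ be the odd extension of the product. Its total variation is at most $C$, and $f(X)=g(X)$. The matrix $P-f(M)$ has norm at most one and rank at most $Cqn_1$. Thus
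$$|\langle B,P-f(M)\rangle|\le Cq\|B\|\le Cq^{3/2}.$$

It remains to evaluate (6) with $A=X$ and $A'=M$. Fix $\eta>0$ with $2\eta\le\eta^{1/6}<a/3$. Let $\zeta$ be continuous and even, with values in $[0,1]$, equal to zero on $[0,\eta/2]$ and to one on $[\eta,\infty)$. Put $\Psi_f(x,y)=\zeta(x-y)f^{[1]}(x,y)$.

*Step 2: Nearby eigenvalues.* The difference $|f(x)-f(y)|$ is at most the mass that the variation measure $|df|$ gives to the interval between $x$ and $y$. By (5),
$$|J[f^{[1]}-\Psi_f]|\le\int H(s)\,|df|(s),\qquad H(s)=\frac1{n_1}\sum|B_{ij}|\,|u_i^*v_j|,$$
where the sum is over pairs with $|x_i-y_j|\le\eta$ and with $s$ between $x_i$ and $y_j$. Only points with $|s|\ge a/3$ matter.

Fix such an $s$. Let $Q_t$ and $Q_t'$ be the spectral projections of $\hat X$ and $\hat M$ on $[s-t,s+t]$. For $q^{2/3}\le t\le\eta$, put $\tau=t^{1/6}$. The windows of radii $t$ and $\tau$ avoid zero. Equation (5) gives
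$$\|(I-Q_\tau)Q_t'\|_2\le C\sqrt q/\tau .$$
Lemma 2(ii) and the inequality $\sqrt q\le t^{3/4}$ then yield
$$\|Q_t\hat BQ_t'\|_2\le\|Q_t\hat BQ_\tau\|_2+\|B\|\,\|(I-Q_\tau)Q_t'\|_2\le C\sqrt q\,t^{7/12}.$$
Since $\mathcal D$ vanishes on the observed entries, Lemma 2(i) gives $\|Q_t\hat D\|_2\le C\sqrt{tq}$. By (5) and Cauchy–Schwarz, the pairs with $t/2<|x_i-y_j|\le t$ contribute to $H(s)$ at most
$$\frac2t\,\|Q_t\hat BQ_t'\|_2\,\|Q_t\hat D\|_2\le Cq\,t^{1/12}.$$
The pairs with $|x_i-y_j|\le t_0:=q^{2/3}$ contribute at most
$$\|Q_{t_0}\hat B\|_2\,\|Q_{t_0}\|_2\le C\sqrt q\,t_0=Cq^{7/6}.$$
Summing over $t=\eta,\eta/2,\dots$ gives
$$|J[f^{[1]}-\Psi_f]|\le Cq\,(\eta^{1/12}+q^{1/6}). \tag{9}$$
The bounded density gives, by the same decomposition over $s$,
$$\int|f^{[1]}-\Psi_f|\,d\omega_k\le C\eta. \tag{10}$$

*Step 3: Separated eigenvalues.* Choose a finite set of smooth, odd, compactly supported functions such that every possible $f$ is within $\eta^2$ of one of them, say $f_0$, in $L^2(\nu_k)$. Put $h=f-f_0$. The variation of $h^2$ is bounded in terms of $\eta$. By Step 1, for small $q$,
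$$\|h(\hat X)\|_2+\|h(\hat M)\|_2\le C\eta^2 .$$
Since $|\Psi_h(x,y)|\le2(|h(x)|+|h(y)|)/\eta$, Cauchy–Schwarz gives
$$|J[\Psi_h]|\le C\eta\,\|B\|\,\|D\|_2\le C\eta q,\qquad\int|\Psi_h|\,d\omega_k\le C\eta. \tag{11}$$

The kernel $\Psi_{f_0}$ is continuous on $[-b,b]\times\mathbb R$ and vanishes at infinity. Approximate it uniformly within $\eta$ by a finite sum of products $f_1\otimes f_2$ of bounded Lipschitz functions. For each product, replacing $f_2(\hat M)$ by $f_2(\hat X)$ in (7) costs $O(\|B\|\|D\|_2^2)=O(q^{3/2})$, with a constant depending on $\eta$. Lemma 2(iv), applied to the finitely many products, now gives for small $q$
$$\Big|J[\Psi_{f_0}]-\langle B,D\rangle\int\Psi_{f_0}\,d\omega_k\Big|\le C\eta q. \tag{12}$$

Combining Step 1 with (9)–(12), we obtain
$$|\langle B,P-g(X)\rangle-\kappa_k(g)\langle B,D\rangle|\le Cq\,(\eta^{1/12}+q^{1/6}),$$
where $C$ does not depend on $\eta$. Choose $\eta$ and then $q$ small, and average over the slices. ∎

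*Proof of Theorem 1(i).* Fix a small $\varepsilon'>0$. There is a finite set of continuous functions $w$ with $\|w\|_\nu=1$ such that every $g\in\mathbb G$ satisfies $\int wg\,d\nu\ge\|g\|_\nu-\varepsilon'$ for one of them. Take $\mathcal B=\Pi w(\mathcal X)$ and $\mathcal D=\mathcal M-\mathcal X$.

The KKT condition gives $\langle\mathcal B,\mathcal P\rangle=0$. Lemmas 2 and 3 therefore imply
$$q\int wg\,d\nu\le|\kappa(g)|\,\|\mathcal B\|_2\|\mathcal D\|_2+2\varepsilon'q .$$
Since $\|\mathcal B\|_2^2=q+o(1)$, we get
$$|\kappa(g)|\sqrt{\operatorname{MSE}(\mathcal M)}\ge\|g\|_\nu-4\varepsilon' .$$
As $\|g\|_\nu\ge\delta$, a small enough $\varepsilon'$ proves (i).

*Proof of Theorem 1(ii).* Let $\mathcal B$ be the test tensor of the second kind for slice $k$. Then $\Gamma_g\mathcal B=\kappa_k(g)\mathcal B$ and $\|\mathcal B\|_2^2\ge qa^2/(2n_3)$. By Lemma 2(ii), there is a constant $c>0$ with $c\|\mathcal B\|\le\sqrt q$.

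The function $t\mapsto F_g(\mathcal M+t\mathcal B)$ is Lipschitz. Almost everywhere its derivative is $\langle\mathcal B,\mathcal P_t\rangle$, where $\mathcal P_t$ is a subgradient at $\mathcal M+t\mathcal B$. Apply Lemma 3, with a larger $R$, at $\mathcal D+t\mathcal B$ and at $\mathcal D$. Subtracting and using the KKT condition gives
$$\langle\mathcal B,\mathcal P_t\rangle\le t\,\kappa_k(g)\|\mathcal B\|_2^2+2\varepsilon'q,\qquad0\le t\le c .$$
Because $\mathcal M$ is a solution,
$$0\le F_g(\mathcal M+c\mathcal B)-F_g(\mathcal M)\le\tfrac12c^2\kappa_k(g)\|\mathcal B\|_2^2+2c\varepsilon'q .$$
Hence $\kappa_k(g)\ge-C\varepsilon'$. ∎

## Appendix C: Proof of Theorem 2

*Step 1: Local strong convexity.* Let $f$ be odd, continuously differentiable and compactly supported, with $f=g$ near $[a,b]$. We claim that for each $\varepsilon'>0$ there is $r(\varepsilon')>0$ such that, for small $q$ w.h.p.,
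$$\|\Pi[f(\mathcal X+\mathcal D)-f(\mathcal X+\mathcal D')-\Gamma_g(\mathcal D-\mathcal D')]\|_2\le\varepsilon'\|\mathcal D-\mathcal D'\|_2 \tag{13}$$
for all $\mathcal D,\mathcal D'\in\mathbb D$ of spectral norm at most $r(\varepsilon')$.

To prove this, test against an arbitrary element of $\mathbb D$ and use (6). Approximate the continuous kernel $f^{[1]}$ uniformly by a polynomial on $[-b-1,b+1]^2$. For each monomial in (7), replace both dilations by $\hat X_k$, which changes the bilinear form by $O(r(\varepsilon'))$ in norm. Lemma 2(iv) then gives (13).

Put $c=\min_k\kappa_k(g)/2$. Choose $r\le r(c)$ so that $f=g$ on $[a-r,b+r]\subset(0,\infty)$, and let
$$\mathbb K=\{\mathcal D\in\mathbb D:\|\mathcal D\|\le r\}.$$
By (13), w.h.p. the map $\mathcal D\mapsto F_g(\mathcal X+\mathcal D)$ is $c$-strongly convex on $\mathbb K$.

*Step 2: The minimizer is interior.* Fix a mask with at most $Cqn_1$ incomplete tubes in each row and column. Let $\mathbb A$ be the set of tensors with the prescribed singular values for which the above strong convexity holds. For $\mathcal X\in\mathbb A$, let $\mathcal D(\mathcal X)$ be the minimizer over $\mathbb K$.

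Take $\mathcal X,\mathcal X'\in\mathbb A$, with minimizers $\mathcal D,\mathcal D'$. Their optimality conditions give
$$\begin{aligned}
c\|\mathcal D-\mathcal D'\|_2^2&\le\langle f(\mathcal X+\mathcal D)-f(\mathcal X+\mathcal D'),\mathcal D-\mathcal D'\rangle\\
&\le\langle f(\mathcal X'+\mathcal D')-f(\mathcal X+\mathcal D'),\mathcal D-\mathcal D'\rangle\\
&\le C\|\mathcal X-\mathcal X'\|_2\,\|\mathcal D-\mathcal D'\|_2 .
\end{aligned}$$
Thus $\mathcal D(\cdot)$ is Lipschitz on $\mathbb A$, with a constant independent of $q$.

By Kirszbraun's theorem, it extends to a map from all tensors to $\mathbb D$ with the same Lipschitz constant. Sign changes of horizontal slices preserve $\mathbb A$ and commute with the original map. Averaging over these sign changes gives an extension that also commutes with them.

Condition on the determinants of the real Haar factors. Changing the signs of two horizontal slices preserves this conditional law, so the extension has mean zero. In unnormalized Frobenius norms, $\mathcal X$ is a $C\sqrt{n_1}$-Lipschitz function of the Haar factors. By Lemma 1(a), the entries of $\mathcal D(\mathcal X)$ thus form a centered sub-Gaussian vector in $\mathbb D$, with variance proxy $C$.

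Let $\mathcal Z$ be a standard Gaussian tensor. Lemma 1(d) and (b) give
$$\mathbb E\|\mathcal D(\mathcal X)\|\le C\,\mathbb E\|\Pi\mathcal Z\|\le C\sqrt q+o(1).$$
By Lemma 1(a), this norm has fluctuations of order $n_1^{-1/2}$. Hence $\|\mathcal D(\mathcal X)\|\le C\sqrt q$ w.h.p. For small $q$, the spectral constraint is inactive, and $\mathcal M=\mathcal X+\mathcal D(\mathcal X)$ is a solution with $\Pi g(\mathcal M)=0$.

*Step 3: The error.* Put $\mathcal D=\mathcal D(\mathcal X)$ and $\mathcal B=\Pi g(\mathcal X)$. For any fixed $\varepsilon'$ and small $q$, (13) applies with $\mathcal D'=0$ and gives
$$\|\mathcal B+\Pi\Gamma_g\mathcal D\|_2\le C\varepsilon'\sqrt q .$$
The operator $\Pi\Gamma_g$ is symmetric on $\mathbb D$, with eigenvalues at least $2c$. Lemma 2(iii) therefore yields
$$\|\mathcal D+\mathcal B/\kappa(g)\|_2\le C\varepsilon'\sqrt q+Cq .$$
Since $\|\mathcal B\|_2^2=q\|g\|_\nu^2+o(1)$, the error formula follows.

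For the TNN, $\kappa_k(1)\ge1/(2b)$. The objective is convex, so its strict local minimizer is its unique global minimizer. ∎

## Appendix D: Proofs of Theorem 3 and Proposition 1

*Theorem 3(i).* Apply Theorem 1 with $R=V^\star$ and a small tolerance $\varepsilon'$. Consider a solution with $\operatorname{MSE}\le V^\star$. Since $\kappa_k(g)\ge-\varepsilon'$ and $\kappa_k(1)\ge1/(2b)$, the slope $g+3b\varepsilon'$ has positive curvature in every slice. A positive multiple of it belongs to $\mathbb G$, and $V$ is invariant under scaling. Therefore
$$-\varepsilon'\le\kappa(g)\le\kappa(g+3b\varepsilon')\le\frac{\|g\|_\nu+3b\varepsilon'}{\sqrt{V^\star}} .$$
As $\|g\|_\nu\ge\delta$, this gives $V(g)\ge V^\star-C\varepsilon'$. Theorem 1(i) completes the proof.

*Theorem 3(ii).* Choose a slope that nearly attains $V^\star$. Approximate it uniformly on $[0,b]$ by a nonnegative, nonincreasing, continuously differentiable quadratic spline that is eventually constant. Since each $\kappa_k$ is continuous on $L^2(\nu_k)$, after rescaling we obtain such a spline $g$ with $g(0)=1$, all $\kappa_k(g)>0$, and $V(g)\le V^\star+\varepsilon/2$.

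Choose $\lambda>0$ with $\lambda\max|g'|<1$. Then $y^2/2+\lambda\varphi(|y|)$ is strictly convex. The thresholding function $\Theta$ vanishes on $[0,\lambda]$, and beyond $\lambda$ it is the inverse of $y+\lambda g(y)$. It has a closed form, since each piece requires solving an equation of degree at most two.

The loss with $\phi'(x)=x-\Theta(x)$ equals $x^2/2$ on $[0,\lambda]$. Beyond $\lambda$, its derivative $\lambda g(\Theta(x))$ is continuous and nonincreasing. Also, $x^2/2-\phi(x)$ is convex. These are the hypotheses of [3, Proposition 1], and by (4) the generated regularizer has slope $g$. Now apply Theorem 2. ∎

*Proposition 1.* The function $\overline K_k'$ is the $L^2$ projection of $K_k'$ onto the cone of nonincreasing functions (see [11]). Thus $\int fK_k'\le\int f\overline K_k'$ for nonincreasing $f$, with equality at $f=\overline K_k'$. For $g\in\mathbb G$, this gives
$$\kappa_k(g)\le\sqrt{e_k}\,\|g\|_{\nu_k}.$$
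Cauchy–Schwarz over $k$ proves the inequality.

By (2), the indicator of a half-line $(s,\infty)$ has nonnegative curvature. Hence
$$K_k(u)\le K_k(1)=\kappa_k(1),\qquad\overline K_k'\ge0. \tag{14}$$
If all laws coincide, compose $\overline K_1'$ with their distribution function. Approximating the result in $L^2(\nu)$ by positive multiples of elements of $\mathbb G$ gives $1/V^\star=e_1$. Finally, $e_1=K_1(1)^2=1/V(1)$ holds exactly when $\overline K_1$ is linear. ∎

## Appendix E: Proof of Theorem 4

By scaling, we take $\sigma=1$ in Steps 1–4. Put $\theta=1-\beta$.

*Step 1: Comparison of spectra.* We adapt the comparison argument for Dyson's Brownian motion [20, Section 4.3]. Start a real ($c=1$) or complex ($c=2$) matrix Brownian motion from a matrix with distinct positive singular values. Since $n_2>n_1$, they remain distinct and positive, and they solve [21], [22]
$$d\sigma_i=dB_i+\Big[\frac{c(n_2-n_1+1)-1}{2\sigma_i}+c\sum_{j\ne i}\frac{\sigma_i}{\sigma_i^2-\sigma_j^2}\Big]dt .$$
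The drift is smooth on the convex region $\sigma_1>\dots>\sigma_{n_1}>0$, and its off-diagonal partial derivatives are positive.

Drive two solutions by the same Brownian motions. Their difference solves a linear differential equation with nonnegative off-diagonal coefficients, so it stays nonnegative if it starts so. By continuity in the initial matrix, increasing the singular values of $L_k$ stochastically increases those of $L_k+Z_k$.

Comparison with $L_k=0$ shows that the singular values of $X_k$ eventually exceed $(1-\sqrt\gamma)/2$, almost surely. They are also bounded above. Their empirical law converges almost surely to a law with a continuous density on $(0,\infty)$ [23], and this density is therefore bounded. Together with rotational invariance, this verifies Definition 1.

Next, raise the largest $m=\lfloor\beta n_1\rfloor$ singular values of $L_k$ to infinity. By block elimination, the other singular values of $L_k+Z_k$ tend to those of an $(n_1-m)\times(n_2-m)$ block of the noise. Let $x_\infty$ be the limiting quantile function of this block, parametrized by $[0,\theta]$. Let $x_0$ be that of $Z_k$, on $[0,1]$. The two comparisons give, almost everywhere,
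$$x_k\ge x_0\ \text{ on }[0,1],\qquad x_k\le x_\infty\ \text{ on }[0,\theta]. \tag{15}$$

*Step 2: Bounds on the score.* Let $f\ge0$ be smooth with compact support in $(0,\infty)$. Stein's identity and the divergence formulas of [13] give
$$\mathbb E\langle Z_k,f(X_k)\rangle\to\kappa_k(f). \tag{16}$$
Since $\|Z_k\|\to1+\sqrt\gamma$, we obtain $\kappa_k(f)\le2\int f\,d\nu_k$.

Let $(\sigma_i,u_i,v_i)$ be the singular triples of $X_k$, and put $\ell_i=\operatorname{Re}u_i^*L_kv_i$. Given $X_k$, the law of $L_k$ is its prior weighted by $\exp(cn_2\sum_i\sigma_i\ell_i)$. Left multiplication by $I-2u_iu_i^*$ preserves the prior, reverses $\ell_i$, and fixes the other $\ell_j$. Hence $\mathbb E[\ell_i\mid X_k]\ge0$, so $\mathbb E\langle L_k,f(X_k)\rangle\ge0$. By (16), $\kappa_k(f)\le\int xf\,d\nu_k$. Thus
$$\xi_k(x)\le\min\{x,2\}\quad\text{for $\nu_k$-almost every }x. \tag{17}$$

*Step 3: Bounds on the TNN curvature.* Let $h_0(\gamma)$ be the limiting mean singular value of $Z_k$. A sample covariance matrix is the average of its leave-one-out versions, and $\operatorname{tr}\sqrt{\cdot}$ is concave. Therefore $h_0$ is nonincreasing, and
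$$\frac8{3\pi}=h_0(1)\le h_0(\gamma)\le1 .$$
The mean singular value of the noise block is
$$h=\frac1\theta\int_0^\theta x_\infty=\sqrt{1-\gamma\beta}\ h_0\!\Big(\frac{\gamma\theta}{1-\gamma\beta}\Big),$$
so $\sqrt\theta\,h_0(\gamma)\le h\le1$.

By (2),
$$\kappa_k(1)=(1-\gamma)\int_0^1\frac{du}{x_k(u)}+\gamma\int_0^1\!\!\int_0^1\frac{du\,dv}{x_k(u)+x_k(v)} .$$
By Stein's identity for pure noise, this expression equals $h_0(\gamma)$ when $x_k$ is replaced by $x_0$. It equals $\theta h$ when $x_k$ is replaced by $x_\infty$ and the integrals are restricted to $[0,\theta]$. Write $\kappa_k(1)=\theta h+d_k$. Then (15) gives
$$0\le d_k\le h(\theta^{-1/2}-\theta). \tag{18}$$

*Step 4: Proof of (i).* The function $x_\infty$ is increasing. By (15) and (17),
$$K_k(u)\le\begin{cases}hu,&u\le\theta,\\ \theta h+2(u-\theta),&u\ge\theta.\end{cases}$$
Also, $K_k(u)\le\theta h+d_k$ by (14). Since $h\le2$, these bounds give
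$$\frac{K_k(u)}u\le\frac{\theta h+d_k}{\theta+d_k/2},\qquad0<u\le1 .$$
The same number bounds $\overline K_k'$, which is nonnegative and has integral $\theta h+d_k$. Hence
$$e_k\le\frac{(\theta h+d_k)^2}{\theta+d_k/2}. \tag{19}$$
If all laws coincide, this is at most $\kappa(1)^2/\theta$, and Proposition 1 finishes the proof.

Now let $\beta\le1/3$. Then $h>0.69$, and $d_k\le0.56h$ by (18). It follows that
$$2(1-h)d_k\le0.35h\le\theta h^2 .$$
Clearing denominators shows that this inequality implies
$$\frac{(\theta h+d_k)^2}{\theta+d_k/2}\le\theta h^2+2hd_k .$$
The right side is affine in $d_k$. With $\bar d=n_3^{-1}\sum_kd_k$, Proposition 1 and (19) give
$$\frac1{V^\star}\le\theta h^2+2h\bar d\le\frac{(\theta h+\bar d)^2}\theta=\frac1{\theta V(1)} .$$

*Step 5: Proof of (ii).* By Weyl's inequality, for large $T$ each $\nu_k$ has mass $\theta$ on $[0,2\sigma]$ and mass $\beta$ on $[T-2\sigma,T+2\sigma]$. The slope $g(x)=g_1(x/\sqrt T)$ tends uniformly to one on the first interval and to zero on the second. Thus $\|g\|_\nu^2\to\theta$.

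The odd extension of $1-g$ is $T^{-1/2}$-Lipschitz, so $|\kappa_k(g)-\kappa_k(1)|\le T^{-1/2}$. By Step 3, $\kappa_k(1)\ge\theta h/\sigma$ for every $T$. Hence $\kappa_k(g)>0$ for large $T$, and $V(g)/V(1)\to\theta$. ∎

## Appendix F: Proof of Proposition 2

Scale so that $a=1$, and write $K=K_1$. Split the law at its $u$-quantile. Draw $x,x'$ from the lower part and $y,y'$ from the upper part, all independently. Applying (2) to the indicators of the two parts gives
$$\frac{K(u)}u-\frac{K(1)-K(u)}{1-u}=\mathbb E\Big[\frac u{x+x'}-\frac{1-u}{y+y'}-\frac{2(1-u)x+2uy}{y^2-x^2}\Big]. \tag{20}$$
The integrand decreases in $x,x'$ and increases in $y,y'$. Hence (20) is at most
$$\frac u2-\frac{1-u}{2b}-\frac{2(1-u)+2ub}{b^2-1}. \tag{21}$$
This expression is affine in $u$ and negative at $u=0$. At $u=1$, it is nonpositive exactly when $b\le2+\sqrt5$. In that case $K(u)\le uK(1)$ for all $u$, and Proposition 1 gives $V^\star=V(1)$.

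If $b>2+\sqrt5$, choose $u<1$ for which (21) is positive. Spread mass $u$ uniformly on $[1,1+s]$ and mass $1-u$ uniformly on $[b-s,b]$. As $s\to0$, (20) tends to (21). Thus $K(u)>uK(1)$ for small $s$, and Proposition 1 gives $V^\star<V(1)$. ∎

## References

[1] M. E. Kilmer and C. D. Martin, "Factorization strategies for third-order tensors," *Linear Algebra Appl.*, vol. 435, 2011.

[2] Z. Zhang and S. Aeron, "Exact tensor completion using t-SVD," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[3] Z.-Y. Wang, H. C. So and A. M. Zoubir, "Low-rank tensor completion via novel sparsity-inducing regularizers," arXiv:2310.06233.

[4] E. Hariri, "Optimal matrix completion," arXiv:2611.40571.

[5] H. Yan *et al.*, "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894.

[6] H. Gui, J. Han and Q. Gu, "Towards faster rates and oracle property for low-rank matrix estimation," *Proc. ICML*, 2016.

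[7] M. Gavish and D. L. Donoho, "Optimal shrinkage of singular values," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[8] E. Romanov and M. Gavish, "Near-optimal matrix recovery from random linear measurements," *Proc. Natl. Acad. Sci.*, vol. 115, 2018.

[9] Y. Xu, A. Maillard, L. Zdeborová and F. Krzakala, "Fundamental limits of matrix sensing: Exact asymptotics, universality, and applications," arXiv:2503.14121.

[10] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, vol. 35, 1964.

[11] O. Y. Feng, Y.-C. Kao, M. Xu and R. J. Samworth, "Optimal convex M-estimation via score matching," arXiv:2403.16688.

[12] D. Voiculescu, "The analogues of entropy and of Fisher's information measure in free probability theory, V," *Invent. Math.*, vol. 132, 1998.

[13] E. J. Candès, C. A. Sing-Long and J. D. Trzasko, "Unbiased risk estimates for singular value thresholding and spectral estimators," *IEEE Trans. Signal Process.*, vol. 61, 2013.

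[14] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge Univ. Press, 2019.

[15] A. S. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Ann. Probab.*, vol. 44, 2016.

[16] J. A. Tropp, "The random paving property for uniformly bounded matrices," *Studia Math.*, vol. 185, 2008.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[18] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[19] M. S. Birman and M. Solomyak, "Double operator integrals in a Hilbert space," *Integral Equations Operator Theory*, vol. 47, 2003.

[20] G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices*. Cambridge Univ. Press, 2010.

[21] M.-F. Bru, "Diffusions of perturbed principal component analysis," *J. Multivariate Anal.*, vol. 29, 1989.

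[22] W. König and N. O'Connell, "Eigenvalues of the Laguerre process as non-colliding squared Bessel processes," *Electron. Commun. Probab.*, vol. 6, 2001.

[23] R. B. Dozier and J. W. Silverstein, "On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices" and "Analysis of the limiting spectral distribution of large dimensional information-plus-noise type matrices," *J. Multivariate Anal.*, vol. 98, 2007.
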